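# Every horizon exponent between 1 and 2 occurs for restless bandits with arrivals

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J10, 90B36

## 1. The horizon dependence in Zayas-Cabán *et al.* (2023) [2]

Zayas-Cabán, Jasin and Wang [1] compare policies for a restless bandit with horizon $T$ against the value $V^D_\theta(\mathbf 0)$ of a linear program (LP). The parameter $\theta$ scales the population, the arrival rates and the budget. Their policy comes from the same LP with the budgets lowered by a vector $\boldsymbol\epsilon$. For the undiscounted model with arrivals, the corrigendum [2] bases the guarantee on the following estimate, where $d$ is a tuning parameter.

**Estimate in [2, Section 4].** *For the vector $\boldsymbol\epsilon$ chosen in* [1, *Theorem* 2],
$$V^D_\theta(\boldsymbol\epsilon)-V^D_\theta(\mathbf 0)=O\big(T^{3/2}\sqrt{d\,\theta\ln\theta}\big).\tag{1}$$

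A critically loaded queue produces the power $3/2$, and one might expect finite, time-homogeneous models to produce only a few such powers. We show that they produce a continuum.

Let $\Gamma_\theta(T)$ be the optimal expected cost minus $V^D_\theta(\mathbf 0)$. We say that an instance has *horizon exponent* $\gamma$ if, for constants $c,C>0$,
$$c\,T^\gamma\sqrt\theta\le\Gamma_\theta(T)\le C\,T^\gamma\sqrt\theta\qquad\text{for all large $T$ and all }\theta\ge T^4.\tag{2}$$
Our theorems assume Poisson arrivals, no discounting, no terminal penalty, and data that depend neither on time nor on $T$.

- Every real $\gamma\in[1,2]$ is the horizon exponent of an instance with at most twelve states and three actions, and no exponent exceeds 2. Varying one survival probability sweeps out $(1,2)$.
- For bandits that follow deterministic calendars of visits, the exponent is given by the zeros of two polynomials. With single-visit urgent arrivals, the calendars $\{0\}$, $\{0,1\}$, $\{0,1,3,4\}$ and $\{0,1,3\}$ give $1$, $3/2$, $7/4$ and $2$.
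- If $\theta$ is held fixed, then in every instance $\Gamma_\theta(T)$ is either of order $T^2$ or $O(T^{3/2})$. Thus exponents in $(3/2,2)$ require $\theta$ to grow with $T$.

In particular, no policy can in general come within the order (1) of the LP value. We also show that [2, Lemma 1], from which (1) is derived, is false.

Most earlier work concerns the dependence on $\theta$ for a fixed population. At a fixed horizon the gap is $O(\sqrt\theta)$ [3]. This order can be attained [6], and it improves under nondegeneracy [4, 5]. Ghosh *et al.* [7] give bounds polynomial in $T$. Verloop [8] proves asymptotic optimality with arrivals under the average-cost criterion.

The closest lower bound is due to Hong *et al.* [9], who show that local instability can force an average-reward gap of order $\sqrt\theta$. Our Lemma 3 uses the same mechanism. The role of polynomial zeros in obstructing noise cancellation is classical in minimum-variance control [11]. We know of no earlier result giving a continuum of horizon exponents or the fixed-scale dichotomy.

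Section 2 gives the LP and the instances. Section 3 states and proves the theorems. Section 4 draws the consequences for [1] and [2].

## 2. The linear program and the instances

An instance has finitely many states $j$ and actions $a$, with action 0 passive. Its data are transition probabilities $p^a_{ij}$, costs $c^a_j\in[0,c_{\max}]$, arrival rates $\lambda_j$, integer initial counts $n_j$ and an integer budget $b$.

At integer scale $\theta\ge1$, state $j$ initially holds $\theta n_j$ bandits. At the start of each period it receives an independent Poisson number of bandits with mean $\theta\lambda_j$. The controller observes the states and activates at most $b\theta$ bandits. The bandits then move independently. Policies may be randomized and history-dependent, and they know $T$ and $\theta$. The LP of [2], with $\delta=1$ and $\phi=0$, is
$$\begin{aligned}V^D_\theta(\boldsymbol\epsilon)=\min_{x\ge0}\ &\sum_{t=1}^T\sum_{j,a}c^a_jx^a_j(t)\\ \text{s.t. }&\sum_ax^a_j(1)=\theta(n_j+\lambda_j),\\ &\sum_ax^a_j(t)=\sum_{i,a}x^a_i(t-1)p^a_{ij}+\theta\lambda_j\qquad(t\ge2),\\ &\sum_j\sum_{a\ge1}x^a_j(t)\le b\theta-\epsilon_t .\end{aligned}$$
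Write $V^S_\theta$ for the optimal expected cost. The expected counts of any policy are feasible when $\boldsymbol\epsilon=\mathbf 0$, so $\Gamma_\theta(T)=V^S_\theta-V^D_\theta(\mathbf 0)\ge0$.

**Calendar instances.** Let $\mathcal F,\mathcal G$ be finite sets of nonnegative integers containing 0. An *elective* bandit started at time $t$ needs visits at the times $t+\mathcal F$. An *urgent* bandit arriving at time $t$ needs visits at the times $t+\mathcal G$. Put
$$F(z)=\sum_{s\in\mathcal F}z^s,\quad G(z)=\sum_{s\in\mathcal G}z^s,\quad L=\max(|\mathcal F|,|\mathcal G|),\quad b=|\mathcal F|+|\mathcal G|,$$
and write $R\ominus s=\{i-s:i\in R,\ i\ge s\}$. Each cost is a holding cost plus, where stated, a fee. There are two actions and the following states.

- The sets $\mathcal F\ominus s$ for $s\ge1$ and $\mathcal G\ominus s$ for $s\ge0$ list outstanding appointments. Such a state $R$ has holding cost $|R|$ and is *due* if $0\in R$. It moves to $R\ominus1$, except that a due bandit left passive moves to $\mathsf{lapsed}$.
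- The state $\mathsf{lapsed}$ is absorbing, with holding cost $L+1$.
- The states $\mathsf{new}$ and $\mathsf{wait}$ have holding cost $|\mathcal F|$. Activation *starts* the bandit and moves it to $\mathcal F\ominus1$. The passive action moves it to $\mathsf{wait}$. There is a fee of 1 for being passive in $\mathsf{new}$ and for being active in $\mathsf{wait}$.

The arrival rate is 1 in each of $\mathsf{new}$ and $\mathcal G$, and 0 elsewhere. Initially there are $\theta$ bandits in $\mathsf{wait}$, a further $\theta$ in $\mathcal F\ominus s$ for each $1\le s\le\max\mathcal F$, and likewise for $\mathcal G$.

**The reserve instance.** Take $\mathcal F=\{0,1,3\}$ and $\mathcal G=\{0\}$, which gives seven states and $b=4$. Fix $\nu\in(0,1)$ and add the five states below. Add also an action 2, which differs from action 1 only in $\mathsf{select}$.

| State | Holding cost | Passive | Active |
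|---|---|---|---|
| $\mathsf{select}$ | 3 | $\mathsf{lapsed}$ | action 1: $\mathsf{out}$; action 2: $\mathsf{even}$, with fee 1 |
| $\mathsf{even}$ | 2 | $\mathsf{odd}$ with probability $\nu$, else $\mathsf{out}$ | $\mathsf{standby}$ |
| $\mathsf{odd}$ | 2 | $\mathsf{even}$ with probability $\nu$, else $\mathsf{out}$ | as passive |
| $\mathsf{standby}$ | 1 | $\mathsf{standby}$ | $\emptyset$ |
| $\mathsf{out}$ | 2 | $\mathsf{out}$ | $\mathsf{out}$ |

The $\theta$ initial bandits of $\mathcal F\ominus3=\{0\}$ are placed in $\mathsf{select}$ instead, and they still count as due at time 1. State $\mathsf{even}$ is then occupied only at even times. We call an activation there a *conversion*.

The polynomial $1+z+z^3$ has one real zero, $\zeta=-\eta$, where $\eta=0.6823\ldots$. Its other two zeros have modulus $\eta^{-1/2}>1$.

## 3. The new theorems

The constants $c,C>0$, and the threshold implicit in "large $T$", depend only on the instance unless we say otherwise.

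**Theorem 1.** *Let $1<\gamma<2$ and $\nu=\eta^{(\gamma-1)/(2-\gamma)}$. Then the reserve instance has horizon exponent $\gamma$. For large $T$, the lower bound in* (2) *holds for every $\theta\ge1$.*

For a complex zero $\omega$ of $F$, let $k_\omega$ be its order and let $m_\omega\ge0$ be its order as a zero of $G$.

**Theorem 2.** *In a calendar instance, put $\gamma=2$ if some zero with $|\omega|<1$ has $m_\omega<k_\omega$. Otherwise put*
$$\gamma=\max\Big(\{1\}\cup\Big\{2-\frac{2m_\omega+1}{2k_\omega}:\ F(\omega)=0,\ |\omega|=1\Big\}\Big).$$
*Then the horizon exponent is $\gamma$. For large $T$, the lower bound in* (2) *holds for every $\theta\ge1$. The upper bound holds whenever $\theta\ge CT^{2\sigma}\ln(2\theta)$, where $\sigma=\max(\gamma-1,2-\gamma)$.*

Taking $G=1$ gives the four examples of Section 1, since $1+z+z^3+z^4=(1+z)^2(1-z+z^2)$. The examples with $\gamma=1$ and $\gamma=2$ have five and seven states.

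For further examples, let $d_i=2^{2^i}+1$, $F=\prod_{i<k}(1+z^{d_i})$ and $G=\prod_{i<m}(1+z^{d_i})$, where $0\le m<k$ and the products start at $i=0$. The $d_i$ are odd, pairwise coprime and have distinct subset sums. So the coefficients are 0 or 1, and all zeros other than $-1$ are simple. Hence $\gamma=\max\{3/2,\,2-(2m+1)/(2k)\}$. These values are dense in $[3/2,2]$.

**Theorem 3.** *Fix any instance of the model in Section* 2 *and any $\theta$. As $T\to\infty$, either $\Gamma_\theta(T)/T^2$ has a positive finite limit or $\Gamma_\theta(T)=O(T^{3/2})$. Here the constants may depend on $\theta$.*

Section 4 contains an instance of exact order $T^{3/2}$. We first record the general upper bound. Its proof uses the virtual-arm idea of Hong *et al.* [10].

**Proposition 1.** *Every instance satisfies $\Gamma_\theta(T)\le c_{\max}T^2\sqrt{b\theta}$.*

*Proof.* Give each bandit a virtual copy that ignores the budget and draws its actions in the proportions of an optimal LP solution. The real bandit shares the actions and transitions of its copy until it is first refused for lack of budget. After that it stays passive and the copy is simulated.

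The number $Y_t$ of virtual activations is a sum of independent Bernoulli and Poisson variables, so $\operatorname{Var}Y_t\le\mathbb EY_t\le b\theta$. The mean number of refusals at time $t$ is therefore at most $\mathbb E(Y_t-b\theta)^+\le\sqrt{b\theta}$. Each refusal costs at most $c_{\max}T$. □

We next reduce the calendar and reserve instances to a problem about sequences. Define the following quantities.

- $\theta+\xi_t$ and $\theta+w_t$ are the numbers of elective and urgent arrivals at time $t$.
- $\theta+u_t$ is the number of starts.
- $r_t$ is the number of activations in $\mathsf{even}$ and $\mathsf{standby}$.
- $Z$ is the number of uses of action 2 in $\mathsf{select}$.

In a calendar instance $r=0$ and $Z=0$. Sequences vanish for $t\le0$ and are identified with power series in $z$. Put
$$v=Fu+Gw+r,\qquad\Psi=Z+\sum_{t=1}^T\big[(T-t)|v_t|+|u_t-\xi_t|\big].\tag{3}$$

Call an activation *useful* if the bandit is due or is in $\mathsf{new}$, $\mathsf{wait}$, $\mathsf{even}$ or $\mathsf{standby}$. Let $I_t$ be $b\theta$ minus the number of useful activations at time $t$. Let $M_t$ be the number of bandits that lapse then, and $\Lambda_t$ the resulting increase in holding cost. Then $M_t\le\Lambda_t\le LM_t$. Set
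$$\mathcal E=\sum_t(T-t)(I_t+\Lambda_t)+\text{total fees}.$$

**Lemma 1.** *In these instances $V^D_\theta(\mathbf 0)=\bar h\theta T$ for a constant $\bar h>0$, and every policy has expected cost $V^D_\theta(\mathbf 0)+\mathbb E\mathcal E$. Always $\mathcal E\ge\Psi/L$. Moreover, $\mathcal E\le(2L+1)\Psi$ on any path where new electives have priority over waiting ones and $M_t>0$ only when $I_t=0$.*

*Proof.* Let $h_t$ be the total holding cost in period $t$. A useful activation lowers it by exactly 1, and lapses raise it by $\Lambda_t$. Other transitions leave it unchanged, and arrivals add $b\theta$ on average. Thus $\mathbb Eh_{t+1}=\mathbb Eh_t+\mathbb E(I_t+\Lambda_t)$, and the expected cost is $T\,\mathbb Eh_1+\mathbb E\mathcal E$.

The same identity holds for feasible LP solutions. Consider the solution that starts exactly the new electives, keeps all appointments and never uses action 2. It is feasible and has $\mathcal E=0$, which gives the LP value.

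Let $D_t$ count the appointments for time $t$ that are lost because the bandit lapses then or has lapsed earlier. The useful activations number $b\theta+v_t-D_t$, so $v_t=D_t-I_t$. A lapse cancels at most $L$ appointments, none of them earlier than the lapse. Hence
$$M_t\le D_t,\qquad\sum_t(T-t)D_t\le L\sum_t(T-t)M_t .$$
The fees are at least $Z+\sum_t|u_t-\xi_t|$, with equality under the stated priority. The lower bound now follows from $|v_t|\le I_t+D_t$. Under the conditions for the upper bound, $M_t\le|v_t|$. Together with $I_t\le|v_t|+D_t$, this gives the claim. □

We use two standard estimates. Let $Y$ be a linear combination of independent centered Poisson($\theta$) variables, with complex coefficient vector $a$. Then
$$\tfrac13\sqrt\theta\,\|a\|_2\le\mathbb E|Y|\le\sqrt\theta\,\|a\|_2 .\tag{4}$$
For real $a$, the lower bound holds with $\frac12$, by $\mathbb EY^4\le4(\mathbb EY^2)^2$ and Hölder's inequality. For complex $a$, take the real or imaginary part. If $a$ is real and $\varsigma\ge\max(1,\|a\|_2)$, then
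$$\mathbb P(|Y|>x)\le2e^{-x^2/(4\theta\varsigma^2)}\qquad(0\le x\le\theta),\tag{5}$$
because $\mathbb Ee^{sY}\le e^{\theta s^2\varsigma^2}$ for $|s|\le1/\varsigma$.

The next lemma turns a real-valued plan into a policy.

**Lemma 2.** *Let $\hat u_t$ be a real function of the arrivals up to time $t$. In the reserve instance, fix also a nonanticipating rule for $Z$ and $r$ that uses only available bandits and has $r_t\le\theta$. Let $\hat\Psi$ be given by* (3) *with $u=\hat u$. Suppose that, with probability at least $1-\theta^{-2}$,*
$$|\hat u_t|\le\theta\quad\text{and}\quad\sum_{s\le t}(\hat u_s-\xi_s)\le\theta\qquad\text{for all }t\le T.\tag{6}$$
*Then $\Gamma_\theta(T)\le C(\mathbb E\hat\Psi+T^2)$.*

*Proof.* As long as (6) holds, start $\theta+\lfloor\hat u_t\rfloor$ electives, new ones first. Serve $\mathsf{select}$ and follow the reserve rule, where these are present. By (6), enough electives are available and these activations fit the budget. Spend the remaining budget on due bandits. If (6) ever fails, stay passive from then on.

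Rounding changes each $v_t$ by at most $|\mathcal F|$. So Lemma 1 gives $\mathcal E\le C(\hat\Psi+T^2)$ on the event (6). In all cases $\mathcal E\le CT(T\theta+\text{total population})$, so $\mathbb E\mathcal E^2\le CT^4\theta^2$. By Cauchy–Schwarz, the failure event contributes at most $CT^2$. □

For the lower bounds, fix any policy and put
$$N=\lfloor T/2\rfloor,\qquad\bar u=\sum_{t\le N}\mathbb E|u_t|,\qquad\bar v=\sum_{t\le N}\mathbb E|v_t| .$$
By (3),
$$T\bar v+\bar u+\mathbb EZ\le2\,\mathbb E\Psi+T\sqrt\theta .\tag{7}$$
If a polynomial $Q=\sum_sQ_sz^s$ vanishes to order at least $m$ at $\omega$, then repeated application of $z\,d/dz$ gives
$$\sum_sQ_ss^i\omega^s=0\quad(0\le i<m),\qquad\sum_sQ_ss^m\omega^s=\omega^mQ^{(m)}(\omega).\tag{8}$$
Let $\bar s=\max(\mathcal F\cup\mathcal G)$.

**Lemma 3.** *Suppose that $F$ has a zero $\omega$ with $|\omega|<1$ and $m_\omega<k_\omega$. Then, for large $T$, every $\theta$ and every policy,*
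$$\sum_{t\le N}\mathbb E|v_t-r_t|+T^{-2}\bar u\ge cT\sqrt\theta .$$

*Proof.* Note that $\omega\ne0$. Let $m=m_\omega$ and $\varphi_i=i^m\omega^i$ for $i\ge0$, with $0^0=1$. By (8),
$$\sum_{s\in\mathcal F}\varphi_{i+s}=0,\qquad\sum_{s\in\mathcal G}\varphi_{i+s}=a_0\omega^i,\qquad a_0=\omega^mG^{(m)}(\omega)\ne0 .$$
For $t\le T/4$, substituting $v-r=Fu+Gw$ gives
$$\sum_{j=t}^N\varphi_{j-t}(v_j-r_j)=\Pi_t+a_0\sum_{j=t}^{N-\bar s}\omega^{j-t}w_j+O(T^{-4})\sum_{j\le N}(|u_j|+|w_j|).$$
Here $\Pi_t$ is determined before period $t$. The error comes from the indices $j>N-\bar s$, whose coefficients are exponentially small in $T$.

Multiply by $\chi_t=\operatorname{sgn}w_t-\mathbb E\operatorname{sgn}w_t$ and take expectations. The variable $\chi_t$ is centered, is bounded by 2, and is independent of $\Pi_t$ and of $w_j$ for $j\ne t$. Therefore
$$|a_0|\,\mathbb E|w_t|\le2\sum_{j=t}^N|\varphi_{j-t}|\,\mathbb E|v_j-r_j|+CT^{-4}(\bar u+T\sqrt\theta).$$
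Sum over $t\le T/4$, using (4) and $\sum_i|\varphi_i|<\infty$. □

*Proof of Theorem 1.* Put $\rho=\gamma-1$. The proof shows that a good policy needs order $T\sqrt\theta$ standby bandits, and that producing one at time $t$ costs order $T\eta^t+\nu^{-t}$. By the choice of $\nu$,
$$T\eta^t+\nu^{-t}\ge(T\eta^t)^\rho(\nu^{-t})^{1-\rho}=T^\rho .\tag{9}$$

*Lower bound.* By Lemma 1 it suffices to bound $\mathbb E\Psi$ from below, and we may assume $\mathbb E\Psi\le T^\gamma\sqrt\theta$. Then (7) gives $\bar v\le3T^\rho\sqrt\theta$ and $\bar u\le3T^2\sqrt\theta$. Lemma 3 with $\omega=\zeta$ now yields $\sum_{t\le N}\mathbb Er_t\ge cT\sqrt\theta$.

Let $y_t$ be the expected number of conversions at time $t$. Each standby activation is preceded by its own conversion, so
$$\sum_{t\le N}y_t\ge cT\sqrt\theta .\tag{10}$$

A bandit converted at an even time $t\le N$ contributes $\eta^t$ to $\sum_{j\le N}\zeta^jr_j$. Its later activation, if any, contributes at least $-\eta^{t+1}$. Since $F(\zeta)=0$, the sum $\sum_{t\le N}\zeta^t(Fu)_t$ involves only $u_{N-2},u_{N-1},u_N$, with coefficients $O(\eta^N)$. Using (3) and $\mathbb Ew_t=0$, we obtain
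$$(1-\eta)\sum_{t\le N}\eta^ty_t\le\sum_{t\le N}\zeta^t\,\mathbb Er_t\le\bar v+C\eta^N\bar u .\tag{11}$$

Let $R_t$ be the expected number of bandits in $\mathsf{even}$ or $\mathsf{odd}$. Then $R_2=\mathbb EZ$ and $R_{t+1}=\nu(R_t-y_t)\ge0$ for $t\ge2$. Thus
$$\sum_{t\le N}\nu^{2-t}y_t\le\mathbb EZ .\tag{12}$$
Combining (9)–(12) with (7),
$$cT^\gamma\sqrt\theta\le\sum_{t\le N}(T\eta^t+\nu^{-t})y_t\le C(T\bar v+\bar u+\mathbb EZ)\le C(\mathbb E\Psi+T\sqrt\theta).$$
As $\gamma>1$, the lower bound follows.

*Upper bound.* Let $\theta\ge T^4$. Let $s$ be the least positive even integer with $T\eta^s\le T^\rho$. Then $s=O(\ln T)$ and $\nu^{-s}\le CT^\rho$. Put
$$K=\lceil2T\sqrt\theta\rceil,\qquad Z=\lceil K\nu^{-s}\rceil,\qquad f_t=w_t^-+w_{t-1}^+/\eta .$$
For large $T$ we have $K\le Z\le CT^\gamma\sqrt\theta\le\theta$.

Leave the $Z$ selected bandits passive until time $s$. If $Y$ of them are then in $\mathsf{even}$, convert $\min(K,Y)$. At each $t>s$, activate $\lfloor f_t\rfloor$ standby bandits, or all that remain if there are fewer. This defines $r$, with $r_t\le K\le\theta$.

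Compare $r$ with the ideal sequence $r^*=Kz^s+f$. We have
$$\sum_{t\le T}|r_t-r^*_t|\le2(K-Y)^++\sum_{t\le s}f_t+T+\Big(\sum_{t\le T}f_t-K\Big)^+ .$$
The variable $Y$ is binomial with mean in $[K,CK]$, so $\mathbb E(K-Y)^+\le C\sqrt K\le C\sqrt\theta$. The sum $\sum_{t\le T}f_t$ has mean at most $\frac32T\sqrt\theta$. Grouping its terms by $w_t$ shows that its variance is at most $CT\theta$. Since $(x-a)^+\le x^2/(4a)$ for $a>0$, the last term above has mean at most $C\sqrt\theta$. Hence
$$\sum_{t\le T}\mathbb E|r_t-r_t^*|\le Cs\sqrt\theta .\tag{13}$$

Write $F=(z-\zeta)F_1$. The zeros of $F_1$ lie outside the closed unit disk, so the Taylor coefficients of $1/F_1$ are absolutely summable. Define
$$\hat u=-\frac1{F_1}\Big(\frac{w^+}{\eta}+Kz\,\frac{z^{s-1}-\zeta^{s-1}}{z-\zeta}\Big).$$
The last quotient is a polynomial whose absolute coefficients sum to at most $1/(1-\eta)$. So $\sum_{t\le T}|\hat u_t|\le C(K+\sum_{t\le T}|w_t|)$. Because $w+f=(z-\zeta)w^+/\eta$,
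$$F\hat u+w+r=K\zeta^{s-1}z+(r-r^*).$$
With (13), this gives
$$\mathbb E\hat\Psi\le Z+TK\eta^{s-1}+CTs\sqrt\theta\le CT^\gamma\sqrt\theta .$$

By (5), all the $|w_t|$ and $|\xi_t|$ are at most $\theta^{2/3}$, except with probability at most $4Te^{-\theta^{1/3}/4}\le\theta^{-2}$. When they are, $\sum_t(|\hat u_t|+|\xi_t|)\le C\theta^{11/12}\le\theta$, so (6) holds. Lemma 2 completes the proof. □

*Proof of Theorem 2.* If $\gamma=2$, the lower bound follows from Lemma 3 with $r=0$, together with (7) and Lemma 1. The upper bound is Proposition 1. Assume from now on that $\gamma<2$.

*Lower bound.* The difference $v_t-(u_t-\xi_t)$ equals $w_t+\xi_t$ plus terms determined before period $t$. Multiplying by $\chi_t$ and taking expectations gives $\mathbb E|w_t|\le2\mathbb E|v_t|+2\mathbb E|u_t-\xi_t|$. Thus $\mathbb E\Psi\ge cT\sqrt\theta$, which settles the case $\gamma=1$.

If $\gamma>1$, let $\omega$ attain the maximum, and write $k=k_\omega$ and $m=m_\omega<k$. Put $\tau=\lfloor T^{1/k}/2\rfloor$. Fix a nonzero smooth function $\psi$ supported in $[\frac12,1]$. For a block $(t_0,t_0+\tau]\subset(0,N]$, let $\varphi_t=\omega^t\psi((t-t_0)/\tau)$. Taylor's theorem and (8) give
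$$\sum_{s\in\mathcal F}\varphi_{t+s}=O(\tau^{-k}),\qquad\sum_{s\in\mathcal G}\varphi_{t+s}=\frac{\omega^{t+m}G^{(m)}(\omega)}{m!\,\tau^m}\,\psi^{(m)}\Big(\frac{t-t_0}\tau\Big)+O(\tau^{-m-1}).$$
Both sequences vanish outside the block once $\tau>2\bar s$. For large $\tau$, the second has $\ell_2$ norm at least $c\tau^{1/2-m}$. Multiply $v=Fu+Gw$ by $\varphi_t$, sum over $t$ and apply (4):
$$\sum_{t_0<t\le t_0+\tau}\mathbb E\big(|v_t|+\tau^{-k}|u_t|\big)\ge c\,\tau^{1/2-m}\sqrt\theta .$$
There are at least $cT/\tau$ disjoint blocks, and $T\tau^{-k}\le C$. Therefore
$$T\bar v+\bar u\ge cT^2\tau^{-m-1/2}\sqrt\theta\ge cT^\gamma\sqrt\theta .$$
Now apply (7) and Lemma 1.

*Upper bound.* The function $G/F$ has no pole in the open unit disk. Let $\Omega$ be its set of poles on the unit circle, possibly empty. Put $\tau_\omega=T^{1/k_\omega}$, $q=\deg G+1$ and
$$B=\prod_{\omega\in\Omega}\Big(\frac{1-z/\omega}{1+\tau_\omega^{-1}-z/\omega}\Big)^{k_\omega-m_\omega},\qquad\Phi=G(1-B)^q,\qquad H=\frac{\Phi-G}F .$$
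On the closed disk $\operatorname{Re}(1-z/\omega)\ge0$. It follows that $|B|\le1$ and $|1-B|\le C\sum_\omega(1+\tau_\omega|z-\omega|)^{-1}$.

Also $H=-(GB/F)\sum_{i=0}^{q-1}(1-B)^i$ is analytic on a neighborhood of the closed disk. On the circle,
$$|H|\le C\prod_{\omega\in\Omega}\big(|z-\omega|+\tau_\omega^{-1}\big)^{m_\omega-k_\omega},\qquad|\Phi|\le C\sum_{\omega\in\Omega}\frac{|z-\omega|^{m_\omega}}{(1+\tau_\omega|z-\omega|)^q}.$$
By Parseval's identity, the coefficient norms satisfy
$$\|H\|_2+T\|\Phi\|_2\le C+C\sum_{\omega\in\Omega}\big(\tau_\omega^{k_\omega-m_\omega-1/2}+T\tau_\omega^{-m_\omega-1/2}\big)\le CT^{\gamma-1}.$$
Take $\hat u=Hw$. Then $F\hat u+Gw=\Phi w$, and (4) gives $\mathbb E\hat\Psi\le CT^\gamma\sqrt\theta$.

To check (6), write $F=F(1)+(1-z)\tilde F$. Then
$$F(1)\sum_{s\le t}\hat u_s=\sum_{s\le t}\big((\Phi-G)w\big)_s-(\tilde F\hat u)_t .$$
Since $|\Phi-G|\le C$ on the circle, the sum on the right is a linear form in $w$ with coefficient norm at most $C\sqrt T$. So each linear form in (6) has coefficient norm at most $C(\sqrt T+T^{\gamma-1})\le CT^\sigma$.

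By (5), condition (6) fails with probability at most $4T\exp(-c\theta/T^{2\sigma})$. In the stated range this is at most $\theta^{-2}$, and also $T^2\le T^\gamma\sqrt\theta$. Lemma 2 applies. □

*Proof of Theorem 3.* Absorb $\theta$ into the data. We first identify the quadratic terms of $V^S$ and $V^D$, and then bound the remainder for $V^S$. The second part uses occupation measures and time sharing, as in the theory of constrained decision processes [12].

*The quadratic terms.* Let $P=(p^0_{ij})$, and let $g\ge0$ be the vector of long-run average costs of a passive bandit. Then $Pg=g$, the vector $g$ is constant on each recurrent class of $P$, and $c^0=g+\beta-P\beta$ for some vector $\beta$.

Let $X_t$ be the row vector of state counts. The budget and the arrival rates are bounded, so $\mathbb EX_{t+1}=\mathbb EX_tP+O(1)$. By telescoping, the cost of any policy is
$$\sum_{t\le T}\mathbb E[X_tg]+O(T).\tag{14}$$

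Let $a(t)$ be the infimum of $\mathbb E[X_tg]$ when the initial population is empty. We may leave the arrivals of the first $t$ periods passive from period $t$ on, and treat later arrivals as a new system. Since $Pg=g$, this shows that $a$ is subadditive. Hence $a(t)/t\to\kappa^S:=\inf_ta(t)/t$.

Initial bandits can be simulated or ignored, so (14) gives $V^S\ge\kappa^ST^2/2-O(T)$. Repeating a nearly optimal policy for a long fixed block gives $V^S/T^2\to\kappa^S/2$. The same argument applies to LP solutions, with a constant $\kappa^D\le\kappa^S$.

If $\kappa^D<\kappa^S$, the first alternative holds. Otherwise, by (14), it suffices to find a policy with
$$\mathbb E[X_tg]\le\kappa^St+O(\sqrt T)\qquad(t\le T).\tag{15}$$

*A reduced model.* Consider a recurrent class of $P$ with period $p$ and cyclic subclasses $\mathcal C_0,\dots,\mathcal C_{p-1}$. A bandit in $\mathcal C_i$ at time $t$ belongs to the *pool* labeled by the class and by $i-t$ modulo $p$. Passive bandits never leave their pool. Choose a common multiple $\ell$ of the periods such that $P^\ell$ is positive within each cyclic subclass.

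Let $Q_t$ be the vector of pool sizes, $\Delta_t=Q_{t+1}-Q_t$, and $\bar g$ the vector of values of $g$ on the pools. Let $Y_t$ record $t$ modulo $\ell$ and the counts in the transient states of $P$. Let $\alpha_t$ record the number of activations of each type $(j,a)$.

Given the history, the law of $(Y_{t+1},\Delta_t)$ depends only on $(Y_t,\alpha_t)$. Write $\bar\Delta(y,\alpha)$ for the conditional mean of $\Delta_t$. The *reduced model* has these transition laws and the same budget, but it treats bandits in recurrent states as always available.

Let $U(y)$ be the sum, over the transient bandits, of their mean passive times to leave the transient states. It is comparable to the number of those bandits. A passive step lowers each summand by 1 on average, so under any control
$$\mathbb E[U(Y_{t+1})\mid Y_t,\alpha_t]\le(1-c)U(Y_t)+C .\tag{16}$$
The conditional variance is at most $C(1+U(Y_t))$. Thus $U^2$ satisfies an inequality of the same form, and $\mathbb EU(Y_t)^2$ and $\mathbb E\|\Delta_t\|^2$ are uniformly bounded. Also $\|\bar\Delta\|\le C(1+U)$.

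*A stationary rule.* For each $t$, take a policy that comes within 1 of $a(t)$, and average the laws of $(Y_s,\alpha_s)$ over $s<t$. By the moment bound, a subsequence of these averages converges to a probability measure $\mu$, and the integrals of $\bar\Delta$ converge too. The measure $\mu$ is invariant for the reduced model. Since $Q_t\ge0$ and $\mathbb E[X_tg]=\bar g\cdot\mathbb EQ_t+O(1)$, the vector $D=\mu(\bar\Delta)$ satisfies
$$D\ge0,\qquad\bar g\cdot D=\kappa^S .\tag{17}$$

Under the rule $\mu(\alpha\mid y)$, the support of $Y$ splits into positive recurrent classes. By (16), each meets a fixed finite set $\{U\le C\}$, so there are finitely many. Let $\pi_i$ be their weights and $D^i$ their stationary means of $\bar\Delta$, so that $D=\sum_i\pi_iD^i$.

In class $i$, choose a state $y^i$ with time coordinate 1. Let $h^i(y)$ be the expected sum of $\bar\Delta-D^i$ from $y$ until $y^i$ is hit. This sum has mean zero over a return cycle, so $h^i$ solves Poisson's equation.

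We have $\|h^i\|\le C(1+U)$. Indeed, (16) bounds the expected sum of $1+U$ up to entry into a finite set by $C(1+U(y))$. From each state of the class in that set, the remaining expected sum is finite, by positive recurrence and $\mu(U)<\infty$. Therefore
$$\Delta_t-D^i+h^i(Y_{t+1})-h^i(Y_t)$$
is a martingale difference with bounded second moment when the chain starts from $y^i$.

Run the reduced model in rounds. In each round, for each $i$ in turn, reset $Y$ to $y^i$ and follow the rule for $\ell\lceil\pi_i\sqrt T\rceil$ periods. There are $O(\sqrt T)$ segments. With $S_t=\sum_{s<t}\Delta_s$, we obtain
$$\mathbb E\max_{t\le T}\|S_t-tD\|=O(\sqrt T).\tag{18}$$
To see this, apply Doob's inequality to the martingale. Each completed segment adds a boundary term and a rounding error of mean $O(1)$. The drift of the unfinished round is $O(\sqrt T)$. The last boundary term is controlled by $\mathbb E\max_tU(Y_t)\le(\sum_t\mathbb EU(Y_t)^2)^{1/2}$.

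*Implementation.* The controller runs this scheme on a working population of real and simulated bandits, adjusted in three ways.

1. At a reset, it removes the transient bandits and adds simulated ones to form $y^i$. Removed real bandits stay passive. In expectation, $O(\sqrt T)$ bandits are removed or added in total.
2. In each period, it tops up every pool to $K=\lceil\sqrt T\rceil$ with simulated bandits. The total added to a pool in this way is at most $K$ plus the largest negative part of the corresponding coordinate of $S_t$. By (17) and (18), its mean is $O(\sqrt T)$.
3. It then tops up every recurrent state to $b$ bandits, so that every reduced action is available.

Step 3 is rarely needed. For a recurrent state $j$ and a time $t>\ell$, the corresponding pool held at least $K$ bandits at time $t-\ell$. If left passive, these would be in $j$ at time $t$ independently, each with probability at least some $p_0>0$. At most $b\ell$ of them are activated in between. So step 3 is needed with probability at most
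$$\mathbb P\big(\mathrm{Bin}(K,p_0)<b(\ell+1)\big)\le Ce^{-cK}.$$
It therefore adds $O(1)$ bandits in expectation over the horizon.

The resulting policy respects the budget. Since $g\ge0$, the real population satisfies $\mathbb E[X_tg]\le\bar g\cdot\mathbb ES_t+O(\sqrt T)$. Now (17) and (18) give (15). □

## 4. Consequences for the results in [1] and [2]

We now return to the statements discussed in [2].

**Lemma 1 in [2].** This lemma is false, and so is the bound $O(T\max_t\epsilon_t)$ when there are arrivals. Take a waiting state with cost 1 and arrival rate 1. A passive bandit stays there, and an active one moves to an absorbing state of cost 0. Let $b=1$, with no initial population. Serving at full capacity is optimal, so for constant $\epsilon_t=\epsilon\in(0,\theta]$,
$$V^D_\theta(\boldsymbol\epsilon)-V^D_\theta(\mathbf 0)=\epsilon\,T(T-1)/2 .$$
The lemma asserts the bound $\epsilon T$, which fails for $T\ge4$. Equation (11) of [2] bounds a sum whose terms have both signs, so it does not bound the corresponding cost-weighted sum.

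In the stochastic version of this instance, the backlog after $t$ periods is distributed as the maximum of a centered Poisson random walk of length $t$. By (4) and Doob's inequality, its mean is of order $\sqrt{t\theta}$. Thus $\Gamma_\theta(T)$ is of order $T^{3/2}\sqrt\theta$, and the power $3/2$ in Theorem 3 cannot be lowered. □

**Theorem 1 in [1].** The sensitivity estimate used for a fixed population survives. The solution constructed in [2] is a convex combination of an optimal solution and the all-passive solution. The latter has weight at most $\max_t\epsilon_t/b_{\min}$, where $b_{\min}$ is the least positive budget. For $\delta=1$ and $\phi=0$, this gives
$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le c_{\max}\,\frac{\max_t\epsilon_t}{b_{\min}}\sum_{t\le T}\bar n_t ,$$
where $\bar n_t$ is the expected population at time $t$. Without arrivals, this is $O(T\max_t\epsilon_t)$. □

**Theorem 2 in [1].** No choice of $\boldsymbol\epsilon$, and no other policy, gives a general guarantee of order (1) against $V^D_\theta(\mathbf 0)$. For fixed $d$, take any instance above with $\gamma>3/2$ and put $\theta=T^4$.

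By Lemma 1, the best relative gap in our calendar and reserve instances is of order $T^{\gamma-1}/\sqrt\theta$ in the ranges of Theorems 1 and 2. For example, take $\mathcal F=\{0,1,3,4\}$ and $\mathcal G=\{0\}$, and let $\theta\to\infty$. The relative gap tends to zero if $T=o((\theta/\ln\theta)^{2/3})$, and it stays bounded away from zero if $T\ge\theta^{2/3}$. These statements concern the distance to the LP value for growing $T$. They do not conflict with asymptotic optimality at a fixed horizon. □

**Propositions 1 and 2 in [1].** A fixed discount factor $\delta<1$ removes the growth in $T$ for the optimal policy. In the proof of our Proposition 1, a refusal at time $t$ then costs at most $c_{\max}\delta^{t-1}/(1-\delta)$. With no terminal penalty, the gap is therefore at most $c_{\max}\sqrt{b\theta}/(1-\delta)^2$ for every $T$. □
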